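# A Short Proof of Asymptotic Normality for Cross-Fitting Estimation of Semiparametric Spatial Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic Normality theorem of Lin and Kang for the cross-fitting estimator of the parametric part of a semiparametric intensity function. One exact identity and Chebyshev's inequality yield consistency, the rate of convergence and a linear representation together. We use their regularity and nuisance-rate conditions, with the smoothness and separation bounds understood uniformly. For Poisson processes, the proof covers every link function and nuisance estimator satisfying those conditions. For mixing log-linear processes with the kernel nuisance estimator, we show that the statement as printed is false. We prove it, at the original mixing rate, when the squared counts in unit cells are uniformly integrable and the windows are regular.

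**Keywords:** Cross-fitting, least favorable curve, mixing, thinning.

## 1 Introduction

Intensity models relate the locations of events to covariates measured over a region. When the intensity is parametric, the large-sample behavior of the Poisson likelihood estimator is well understood, both for Poisson processes [Rathbun and Cressie, 1994] and for dependent ones [Schoenberg, 2005, Waagepetersen and Guan, 2009]. Lin and Kang [2024] allowed some covariates to enter through an unknown function:

$$\lambda(u;\theta,\eta)=\Psi\{\tau_\theta(y(u)),\eta(z(u))\},\qquad \theta\in\Theta,\ \eta\in\mathcal H. \tag{1}$$

They split the point pattern by random thinning, estimate $\eta$ on one part, and estimate $\theta$ on the other. Their main result, Theorem 4.3, states that the resulting estimator is asymptotically Normal if the process is Poisson or the intensity is log-linear. A revised version appears as Theorem 4 and Corollary 1 of Lin et al. [2025].

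Our purpose is to prove this result by elementary means. The original analysis is described as using empirical process theory and Gateaux derivatives of the pseudo-likelihood, with a separate consistency theorem. We know of no other proof, and our comparison rests on the main texts of the two versions, not on their supplement.

We instead split the fitted pseudo-log-likelihood exactly into a linear term, a nonnegative divergence and a remainder. The divergence is at least quadratic on all of $\Theta$, and Chebyshev's inequality on a finite grid shows that the remainder is negligible on all of $\Theta$. Thus, we need no preliminary consistency proof, no maximal inequality, and no densities for the covariates. The Poisson and log-linear cases share one argument, because in both the fitted score function is independent of the fold on which it is evaluated.

Several ingredients are classical. Orthogonality along the least favorable curve is from Severini and Wong [1992], and conditioning on the training sample is from Schick [1986] and Chernozhukov et al. [2018]. Comparing a maximizer with the maximizer of a quadratic approximation follows Pollard [1985] and van der Vaart [1998, Theorem 5.23]. Lin and Kang [2024] observed that, in the log-linear case, the estimated least favorable direction does not involve the observed points.

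The non-Poisson half of the theorem needs a repair, since its hypotheses contain no control of the tails of the counts. We give a counterexample and then prove the theorem under uniform integrability of the squared counts and a standard condition on the windows. Table 1 summarizes the results.

| Process and intensity | Nuisance estimator | Added condition | Standard Normal limit? |
|---|---|---|---|
| Poisson, general link | Any | None | Yes (Theorem 3.2) |
| Mixing, log-linear | Kernel | Assumption U | Yes (Theorem 3.2) |
| Mixing, log-linear | Kernel | None | Can fail (Proposition 1(a)) |
| Mixing, log-linear | Any | Assumption U | Can fail (Proposition 1(b)) |

Table 1: Results under Assumptions 1–4 of Section 3.

## 2 Semiparametric Spatial Point Processes

### 2.1 Setup

Let $X$ be a point process in $\mathbb R^2$ with intensity $\lambda(u)=\lambda(u;\theta^*,\eta^*)$ and pair correlation function (PCF) $g(u-u')$. The covariates $y(u)$ and $z(u)\in\mathcal Z$ are bounded. The set $\Theta\subset\mathbb R^k$ is compact, with $\theta^*$ in its interior. The space $\mathcal H$ is a linear space of bounded measurable functions containing $\eta^*$ and the nuisance estimates, for instance all bounded measurable functions. The intensity is *log-linear* if $\lambda(u;\theta,\eta)=\exp\{\theta^\top y(u)+\eta(z(u))\}$.

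We observe $X$ in increasing bounded windows $A_n$ with $|A_n|\to\infty$. The pseudo-log-likelihood and the least favorable curve are

$$\ell_n(\theta,\eta)=\sum_{u\in X\cap A_n}\log\lambda(u;\theta,\eta)-\int_{A_n}\lambda(u;\theta,\eta)\,du,\qquad \eta^*_{\theta,n}=\arg\max_{\eta\in\mathcal H}\mathbb E\,\ell_n(\theta,\eta).$$

In particular, $\eta^*_{\theta^*,n}=\eta^*$.

### 2.2 Review: Estimation with Spatial Cross-Fitting

Fix $V\ge2$. Give each point an independent uniform label in $\{1,\dots,V\}$, let $X_v$ be the points labeled $v$, and let $X_v^c=X\setminus X_v$. From $X_v^c$, construct an estimate $\hat\eta^{(v)}_{\theta,n}$ of the curve $\eta^*_{\theta,n}$. Let $\hat\theta^{(v)}$ maximize

$$\sum_{u\in X_v\cap A_n}\log\lambda(u;\theta,\hat\eta^{(v)}_{\theta,n})-\frac1V\int_{A_n}\lambda(u;\theta,\hat\eta^{(v)}_{\theta,n})\,du \tag{2}$$

over $\Theta$, and set $\hat\theta=V^{-1}\sum_v\hat\theta^{(v)}$.

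Algorithm 1 of Lin and Kang [2024] uses the *kernel estimator*. Given a kernel $K_h$ with nonrandom bandwidth, $\hat\eta^{(v)}_{\theta,n}(z)$ is the maximizer over $\gamma\in\mathbb R$ of

$$\sum_{u\in X_v^c\cap A_n}K_h(z(u)-z)\log\Psi\{\tau_\theta(y(u)),\gamma\}-\frac{V-1}V\int_{A_n}K_h(z(u)-z)\Psi\{\tau_\theta(y(u)),\gamma\}\,du. \tag{3}$$

## 3 Theory

### 3.1 Overview and Definitions

Define the score function and the oracle score by

$$s_n(u)=\frac{\partial}{\partial\theta}\log\lambda(u;\theta,\eta^*_{\theta,n})\Big|_{\theta=\theta^*},\qquad Z_n=\sum_{u\in X\cap A_n}s_n(u)-\int_{A_n}s_n\lambda\,du.$$

The sensitivity and covariance matrices are $S_n=\int_{A_n}s_ns_n^\top\lambda\,du$ and $\Sigma_n=\operatorname{Var}Z_n$. Write $\bar S_n=S_n/|A_n|$ and $\bar\Sigma_n=\Sigma_n/|A_n|$.

The mixing coefficient $\alpha_{2,\infty}(r)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(X\cap B)$ and $F\in\sigma(X\cap B')$, where $|B|\le2$ and $B,B'$ are at distance at least $r$. For $j\in\mathbb Z^2$, let $Q_j=j+[0,1)^2$ and let $N_j$ be the number of points of $X$ in the cell $Q_j$.

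### 3.2 Consistency and Asymptotic Normality

**Assumption 1.**

1. (*Smoothness*) On a compact convex set containing $\Theta$, and for $\gamma$ in bounded sets, $\phi(u,\theta,\gamma)=\log\Psi\{\tau_\theta(y(u)),\gamma\}$ has bounded, uniformly continuous first and second derivatives in $(\theta,\gamma)$, uniformly in $u$. On the same set, $\eta^*_{\theta,n}(z)$ and its first two $\theta$-derivatives are bounded uniformly in $n$ and $z$.
2. (*Separation*) There are $c_0,c_1,c_2>0$ such that, for large $n$ and all $(\theta,\eta)$, we have $|\log\lambda(u;\theta,\eta)-\log\lambda(u)|\ge\min(c_0,c_1|\theta-\theta^*|)$ on a subset of $A_n$ of area at least $c_2|A_n|$.
3. (*Boundedness*) $\lambda$ is bounded, and is bounded away from zero outside a bounded set.
4. (*Decay of the PCF*) $\int_{\mathbb R^2}|g-1|<\infty$.

**Assumption 2.** The smallest eigenvalues of $\bar S_n$ and $\bar\Sigma_n$ have positive lower limits, and $\alpha_{2,\infty}(r)=O(r^{-2-\epsilon})$ for some $\epsilon>0$.

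**Assumption 3.** For every $v$ and $i=0,1,2$, $\ \sup_{\theta\in\Theta,z}|\partial_\theta^i(\hat\eta^{(v)}_{\theta,n}-\eta^*_{\theta,n})(z)|=o_p(1)$.

**Assumption 4.** For every $v$ and $i=0,1$, $\ \sup_z|\partial_\theta^i(\hat\eta^{(v)}_{\theta,n}-\eta^*_{\theta,n})(z)|_{\theta=\theta^*}=o_p(|A_n|^{-1/4})$.

These are Assumptions 1–4 of Lin and Kang [2024]. Condition 1.1 spells out the uniform bounds that we take their smoothness hypothesis to mean. Conditions 1.2 and 1.4 are written as in Lin et al. [2025].

Condition 1.1 is automatic in the log-linear model when $\mathcal H$ consists of all bounded measurable functions. There,

$$\eta^*_{\theta,n}(z)=\eta^*(z)+\log\mathbb E_n(e^{\theta^{*\top}y}\mid z)-\log\mathbb E_n(e^{\theta^\top y}\mid z),$$

where $\mathbb E_n$ averages over a uniform location in $A_n$.

The theorem concerns two cases:

- **(P)** $X$ is Poisson, and $\hat\eta^{(v)}_{\theta,n}$ is any estimator based on $X_v^c$.
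- **(L)** The intensity is log-linear, and $\hat\eta^{(v)}_{\theta,n}$ is the kernel estimator.

The next assumption is not in the original statement. We use it only for the central limit theorem in case (L).

**Assumption U.** $\sup_j\mathbb E[N_j^2I(N_j>b)]\to0$ as $b\to\infty$, and $A_n$ meets $O(|A_n|)$ cells.

The first part holds if $\sup_j\mathbb EN_j^{2+\delta}<\infty$ for some $\delta>0$. It also holds if $X$ is a thinning of a stationary process with locally finite second moments. The second part holds for growing squares and discs.

**Theorem 3.1** (Consistency and linear representation). *Under Assumptions 1 and 3, $\hat\theta\to_p\theta^*$. If Assumption 4 and either (P) or (L) also hold, then*

$$\hat\theta-\theta^*=S_n^{-1}Z_n+o_p(|A_n|^{-1/2}).$$

**Theorem 3.2** (Asymptotic Normality). *Suppose Assumptions 1–4 hold, and either (P) holds or both (L) and Assumption U hold. Then*

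$$|A_n|^{1/2}\,\bar\Sigma_n^{-1/2}\bar S_n(\hat\theta-\theta^*)\to_d N(0,I_k).$$

*In case (P), $\Sigma_n=S_n$ and Assumption 2 is not needed.*

Lin and Kang [2024] print the two matrices in the opposite order. The orders agree when the matrices commute, for instance if $k=1$ or $X$ is Poisson. In general, the order above is the one that standardizes their asymptotic covariance $S_n^{-1}\Sigma_nS_n^{-1}$.

### 3.3 The Restrictions for Non-Poisson Processes

By Theorem 3.1, under the original hypotheses the conclusion of Theorem 3.2 is *equivalent* to $\Sigma_n^{-1/2}Z_n\to_dN(0,I_k)$. The next result shows that this limit can fail without uniform integrability. It also shows that the kernel estimator in (L) cannot be replaced by an arbitrary estimator with the same rates.

**Proposition 1.** *There are log-linear models with $k=1$ and square windows, satisfying Assumptions 1–4, in which:*

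*(a) the kernel estimator is used, but $\Sigma_n^{-1/2}S_n(\hat\theta-\theta^*)\to_dN(0,1/4)$;*

*(b) Assumption U holds and another nuisance estimator is used, but $|A_n|^{1/3}(\hat\theta-\theta^*)\to_p-15/64$.*

## 4 Discussion

The statistical content of the theorem is contained in Lemmas 1 and 2 of the Appendix, which use only second moments. Lemma 3 serves only to avoid higher moments. If $\sup_j\mathbb EN_j^{2+\delta}<\infty$ for some $\delta>4/\epsilon$, one can skip it and apply the central limit theorem of Biscio and Waagepetersen [2019] directly to $Z_n$. That lemma exploits the nonnegativity of counts. For signed variables, fast mixing and second moments do not suffice [Herrndorf, 1983].

We do not claim that the window condition in Assumption U is necessary. Asymptotic Normality for processes that are neither Poisson nor log-linear is also not addressed here.

## Appendix: Proofs

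### A.1 Notation and Two Bounds

Fix a fold and suppress $n$ and $v$. Write $a=|A_n|$, $t=\theta-\theta^*$ and $T=\Theta-\theta^*$. Spatial integrals are over $A_n$, and $\|\cdot\|$ is the supremum norm on $A_n$. The positive constants $c,C$ may change between lines. All $o_p$ and $O_p$ terms involving $t$ are uniform over $T$.

Let $M=V\sum_{u\in X_v}\delta_u-\lambda\,du$. Since $X_v$ has intensity $\lambda/V$ and PCF $g$, Campbell's formulas give, for nonrandom $f$,

$$\mathbb E\Big(\int f\,dM\Big)^2=V\int f^2\lambda\,du+\iint (f\lambda)(u)\,(f\lambda)(u')\{g(u-u')-1\}\,du\,du'\le Ca\|f\|^2. \tag{4}$$

For any $f$, random or not,

$$\Big|\int f\,dM\Big|\le\|f\|\,|M|(A_n),\qquad |M|(A_n)=O_p(a). \tag{5}$$

Expand the oracle and fitted log-intensities around $t=0$:

$$m_t=\log\lambda(\cdot\,;\theta,\eta^*_\theta)=\log\lambda+t^\top s+r_t,\qquad \hat m_t=\log\lambda(\cdot\,;\theta,\hat\eta_\theta)=\log\hat\lambda+t^\top\hat s+\hat r_t.$$

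Here $\hat\lambda=e^{\hat m_0}$, and $\hat s$ is the gradient of $\hat m_t$ at $0$. By the chain rule and condition 1.1, $m_t$ has bounded first and second derivatives in $t$. Hence

$$\|s\|\le C,\qquad\|r_t\|\le C|t|^2,\qquad\|r_t-r_{t'}\|\le C(|t|+|t'|)|t-t'|. \tag{6}$$

By Assumption 3, $\hat m_t-m_t$ and its first two derivatives are uniformly $o_p(1)$. Hence

$$\|\hat\lambda-\lambda\|+\|\hat s-s\|=o_p(1),\qquad\|\hat r_t-r_t\|=o_p(|t|^2). \tag{7}$$

The last bound follows from Taylor's formula on a ball around $0$ inside $T$, and is immediate outside that ball.

Finally, define the fitted score

$$U=\int\hat s\,dM-\int\hat s\,(\hat\lambda-\lambda)\,du.$$

By (4), (5) and (7), $U=\int s\,dM+o_p(a)=o_p(a)$.

### A.2 Proof of Theorem 3.1

**Lemma 1.** *Under Assumptions 1 and 3, $S\succeq caI_k$ for large $n$. Moreover, with $\rho=|U|/a+a^{-1/2}$,*

$$\hat\theta^{(v)}-\theta^*=S^{-1}U+o_p(\rho).$$

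*Proof.* Let $L(t)$ be $V$ times the increment of (2) from $\theta^*$ to $\theta^*+t$, and put $d_t=\hat m_t-\hat m_0=t^\top\hat s+\hat r_t$. Then, exactly,

$$L(t)=t^\top U-\underbrace{\int(e^{d_t}-1-d_t)\hat\lambda\,du}_{D(t)}+\underbrace{\int\hat r_t\,dM-\int\hat r_t(\hat\lambda-\lambda)\,du}_{R(t)}. \tag{8}$$

*The divergence.* Conditions 1.2 and 1.3 and the boundedness of $T$ give $\int(m_t-m_0)^2\lambda\,du\ge ca|t|^2$. Letting $t\to0$ along rays gives $S\succeq caI_k$. By (7), $d_t=m_t-m_0+o_p(|t|)$. On bounded sets, $e^x-1-x$ is at least $cx^2$ and equals $x^2/2+O(|x|^3)$. Therefore

$$D(t)\ge ca|t|^2-o_p(a|t|^2),\qquad D(t)=\tfrac12t^\top St+o_p(a|t|^2)+O_p(a|t|^3). \tag{9}$$

*The remainder.* We claim that

$$R(t)=o_p(1+a|t|^2). \tag{10}$$

By (5)–(7), $R(t)=\int r_t\,dM+o_p(a|t|^2)$. For $|t|<1/a$, this integral is $O_p(1/a)$ by (5) and (6).

For the other values of $t$, fix $\varepsilon\in(0,1)$ and split $\{t\in T:|t|\ge1/a\}$ into $O(\log a)$ dyadic shells. Choosing $O(\varepsilon^{-k})$ points in each shell gives a grid such that every such $t$ is within $\varepsilon|t|$ of a grid point $t'$. By (4), (6) and Chebyshev's inequality,

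$$\mathbb P\Big(\Big|\int r_{t'}\,dM\Big|>\varepsilon a|t'|^2\text{ for some grid point }t'\Big)\le C\varepsilon^{-k-2}\,\frac{\log a}{a}\to0.$$

Outside this event, (5) and (6) give $|\int r_t\,dM|\le C\varepsilon|t|^2\{a+|M|(A_n)\}$ for all $|t|\ge1/a$. Since $\varepsilon$ is arbitrary, (10) follows.

*The maximizer.* Let $\hat t=\hat\theta^{(v)}-\theta^*$. By (8)–(10),

$$0\le L(\hat t)\le|U||\hat t|-ca|\hat t|^2+o_p(1+a|\hat t|^2),$$

so $\hat t=O_p(\rho)$. The point $\tilde t=S^{-1}U$ is also $O_p(\rho)$. As $\rho=o_p(1)$, it lies in $T$ with probability tending to one. Since $a\rho^2\ge1$, at both points $L(t)=t^\top U-\frac12t^\top St+o_p(a\rho^2)$. Thus

$$0\le L(\hat t)-L(\tilde t)=-\tfrac12(\hat t-\tilde t)^\top S(\hat t-\tilde t)+o_p(a\rho^2),$$

and $\hat t-\tilde t=o_p(\rho)$. ∎

**Lemma 2.** *Under Assumptions 1, 3 and 4 and either (P) or (L), $\ U=\int s\,dM+o_p(a^{1/2})$.*

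*Proof.* Write

$$U-\int s\,dM=\int(\hat s-s)\,dM-\int s(\hat\lambda-\lambda)\,du-\int(\hat s-s)(\hat\lambda-\lambda)\,du.$$

Condition 1.1 and Assumption 4 give $\|\hat s-s\|+\|\hat\lambda-\lambda\|=o_p(a^{-1/4})$. So the third term is $o_p(a^{1/2})$.

For the second term, let $w_t(u)=\partial_\gamma\phi(u,\theta,\eta^*_\theta(z(u)))$. The first-order condition defining $\eta^*_\theta$ is

$$\int w_t\,\zeta(z(u))\,(e^{m_t}-\lambda)\,du=0\qquad\text{for all }\zeta\in\mathcal H.$$

Dividing by $|t|$ and letting $t\to0$ along rays gives $\int w_0\,\zeta(z(u))\,s\lambda\,du=0$. Take $\zeta=\hat\eta_{\theta^*}-\eta^*$. Since $\hat\lambda-\lambda=\lambda w_0\,\zeta(z(u))+o_p(a^{-1/2})$ uniformly in $u$, the second term is $o_p(a^{1/2})$.

For the first term, we check that $\hat s$ is independent of $X_v$. In case (P), $X_v$ and $X_v^c$ are independent by the coloring theorem for Poisson processes [Kingman, 1993]. In case (L), the maximizer of (3), whenever it is well defined, is

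$$\hat\eta_\theta(z)=\log\sum_{u\in X_v^c\cap A_n}K_h(z(u)-z)-\log\Big\{\frac{V-1}V\int K_h(z(u)-z)e^{\theta^\top y(u)}du\Big\}. \tag{11}$$

Its $\theta$-derivative does not involve the data. So $\hat s$ equals a nonrandom function on the event that the estimator is defined, whose probability tends to one. In either case, (4) applies conditionally on $\hat s$, and for every $\varepsilon>0$,

$$\mathbb P\Big(\Big|\int(\hat s-s)\,dM\Big|>\varepsilon a^{1/2}\Big)\le\mathbb E\min\{1,C\varepsilon^{-2}\|\hat s-s\|^2\}+o(1)\to0.\qquad∎$$

Lemma 1 and $U=o_p(a)$ give consistency. Under the hypotheses of Lemma 2, $\rho=O_p(a^{-1/2})$ by (4), so

$$\hat\theta^{(v)}-\theta^*=S^{-1}\int s\,dM+o_p(a^{-1/2}).$$

The average of $\int s\,dM$ over the $V$ folds is exactly $Z_n$. This proves Theorem 3.1. ∎

### A.3 Proof of Theorem 3.2

We have $|S|\le Ca$ and $\Sigma\succeq caI_k$. In case (P), the latter follows from $\Sigma=S$ and Lemma 1. By Theorem 3.1 and the Cramér–Wold device, it suffices to show that $\xi_n=e^\top\Sigma^{-1/2}Z_n\to_dN(0,1)$ for each unit vector $e$. Note that

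$$\xi_n=a^{-1/2}\Big(\sum_{u\in X}f(u)-\int f\lambda\,du\Big),\qquad f=a^{1/2}e^\top\Sigma^{-1/2}s\,I_{A_n},$$

with $\|f\|\le C$ and $\operatorname{Var}\xi_n=1$.

**Case (P).** The Poisson characteristic functional gives

$$\log\mathbb Ee^{ix\xi_n}=\int\big(e^{ixf/\sqrt a}-1-ixf/\sqrt a\big)\lambda\,du=-x^2/2+O(a^{-1/2}).$$

**Case (L).** We use the central limit theorem of Bolthausen [1982] for bounded mixing fields, in its form for nonstationary arrays [Jenish and Prucha, 2009, Biscio and Waagepetersen, 2019].

> Suppose $\alpha_{2,\infty}(r)=O(r^{-2-\epsilon})$. Let $J_n\subset\mathbb Z^2$ be finite with $|J_n|\to\infty$, and let $G_{n,j}$ be uniformly bounded functions of $X\cap Q_j$. If $\liminf_n|J_n|^{-1}\operatorname{Var}\sum_{j\in J_n}G_{n,j}>0$, then the standardized sum converges in distribution to $N(0,1)$.

The following lemma reduces our problem to bounded variables. Its proof is a one-sided version of the use of Hoeffding's covariance identity in Rio [1993].

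**Lemma 3.** *Assume conditions 1.3 and 1.4, the mixing rate in Assumption 2, and the first part of Assumption U. For measurable $0\le f\le1$, put $Y_j=\sum_{u\in X\cap Q_j}f(u)$ and $W_J(b)=\sum_{j\in J}(Y_j-b)_+$. Then $\operatorname{Var}W_J(b)\le\delta(b)|J|$ for all finite $J$, where $\delta(b)\to0$ as $b\to\infty$ and $\delta$ does not depend on $f$ or $J$.*

*Proof.* Fix a finite set $J_0$. Let $\sigma^2$ be the supremum of $\operatorname{Var}W_J(b)/|J|$ over $b\ge0$ and nonempty $J\subset J_0$. It is finite because $\mathbb EN_j^2\le C$. Distances between indices are in the maximum norm.

If an event $E$ and a variable $W\ge0$ have mixing coefficient at most $\alpha$, then

$$-\operatorname{Cov}(I_E,W)\le\int_0^\infty\min\{\alpha,\mathbb P(E)\mathbb P(W>w)\}\,dw\le\min\Big\{\alpha\,\mathbb EW+2\sqrt{\alpha\,\mathbb P(E)\operatorname{Var}W},\ \ \mathbb P(E)\,\mathbb EW\Big\}.$$

For the first entry of the last minimum, use $\alpha$ when $w\le\mathbb EW$ and Chebyshev's inequality when $w>\mathbb EW$.

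Apply this to $E=\{Y_i>x\}$ and $W=W_{J'}(x)$, where $J'=\{j\in J:r\le|i-j|<2r\}$ and $r\ge2$ is a power of two. Here

$$\alpha\le Cr^{-2-\epsilon},\qquad\mathbb P(E)\le\frac C{(1+x)^2},\qquad\mathbb EW\le\frac{Cr^2}{1+x},\qquad\operatorname{Var}W\le C\sigma^2r^2.$$

Using the first entry for $x\le r^2$ and the second for $x>r^2$, we obtain for every $b$

$$-\int_0^b\operatorname{Cov}\{I(Y_i>x),W_{J'}(x)\}\,dx\le C(1+\sigma)r^{-\epsilon/2}\log r+Cr^{-2}. \tag{12}$$

Now fix a power of two $r_0\ge2$, and let $\sum'$ run over ordered pairs in $J$ with $|i-j|\ge r_0$. Differentiating in the truncation level and using symmetry,

$${\sum}'\operatorname{Cov}\{(Y_i-b)_+,(Y_j-b)_+\}={\sum}'\operatorname{Cov}(Y_i,Y_j)-2\int_0^b{\sum}'\operatorname{Cov}\{I(Y_i>x),(Y_j-x)_+\}\,dx.$$

The first sum on the right is at most $C|J|\int_{|u|\ge r_0-1}|g(u)-1|\,du$. Bound the second term by summing (12) over $i\in J$ and over the powers of two $r\ge r_0$. Treating the pairs with $|i-j|<r_0$ by Cauchy–Schwarz, we get

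$$\frac{\operatorname{Var}W_J(b)}{|J|}\le4r_0^2\sup_j\mathbb E(N_j-b)_+^2+(1+\sigma)\kappa(r_0),$$

where $\kappa(r_0)\to0$ as $r_0\to\infty$, and $\kappa$ does not depend on $f$ or $J_0$. Taking $r_0=2$ gives $\sigma^2\le C(1+\sigma)$, so $\sigma\le C$. Choosing first $r_0$ and then $b$ large proves the lemma. ∎

To finish, write the function $f$ in $\xi_n$ as $C(f^+-f^-)$ with $0\le f^\pm\le1$, and let $Y_j^\pm$ be the corresponding cell sums. Let $J_n$ index the cells meeting $A_n$, so that $a\le|J_n|\le Ca$. Let $\xi_{n,b}$ be the centered version of

$$Ca^{-1/2}\sum_{j\in J_n}\{\min(Y_j^+,b)-\min(Y_j^-,b)\}.$$

By Lemma 3, $\mathbb E(\xi_n-\xi_{n,b})^2\le C\delta(b)$. In particular, the standard deviation of $\xi_{n,b}$ is within $C\delta(b)^{1/2}$ of one. For large fixed $b$, the bounded central limit theorem therefore applies to $\xi_{n,b}$, and

$$\limsup_n\big|\mathbb Ee^{ix\xi_n}-e^{-x^2/2}\big|\le C(|x|+x^2)\,\delta(b)^{1/2}.$$

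Letting $b\to\infty$ completes the proof. ∎

### A.4 Proof of Proposition 1

We modify the cell process of Baddeley and Silverman [1984]. Choose integers $p_j\ge2$. Independently in each cell, place $N_j$ independent uniform points, where

$$\mathbb P(N_j=0)=\frac1{p_j},\qquad\mathbb P(N_j=p_j)=\frac1{p_j(p_j-1)},\qquad N_j=1\text{ otherwise}.$$

Then $\mathbb EN_j=\mathbb EN_j(N_j-1)=1$. Hence $\lambda\equiv1$, $g\equiv1$, and $\alpha_{2,\infty}(r)=0$ for $r>\sqrt2$.

Take $A_n=[0,2n)^2$. Tile the plane by the dominoes $[2i,2i+2)\times[i',i'+1)$, enumerated by $l=1,2,\dots$. On domino $l$, set

$$y(u)=u_1-2i-1,\qquad z(u)=2^{-l}(1+u_2-i').$$

Thus $z\in(0,1)$ identifies the domino. For a uniform location in $A_n$, $y$ is uniform on $[-1,1]$ and independent of $z$.

Use the log-linear model with $\Theta=[-1,1]$, $\theta^*=0$, $\eta^*=0$ and $V=2$, and let $\mathcal H$ be all bounded measurable functions. Then $\eta^*_\theta\equiv-\log(\sinh\theta/\theta)$, $s=y$, and $S=\Sigma=a/3$. Separation holds because, for each $z$, $|\theta y+\eta(z)|\ge|\theta|/2$ for at least half of the values of $y$. So Assumptions 1 and 2 hold.

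**(a)** Choose $p_j$ with $\sum_j1/p_j<\infty$, and use the Gaussian kernel $K$ with bandwidth one. By (11),

$$\hat\eta_\theta(z)-\eta^*_\theta(z)=\log\Big\{1+\frac{F(z)}{\int K(z(u)-z)\,du}\Big\},\qquad F(z)=\int K(z(u)-z)\,dM',$$

where $M'$ is the measure $M$ of the other fold. The denominator is at least $ca$. By (4), $\sup_z|F(z)|\le|F(0)|+\int_0^1|F'(z)|\,dz=O_p(a^{1/2})$. The difference does not depend on $\theta$, so Assumptions 3 and 4 hold.

By the Borel–Cantelli lemma, all but finitely many cells contain exactly one point. Hence $Z_n$ differs by $O_p(1)$ from the sum of $y$ over one uniform point per cell. This sum has independent bounded terms, mean zero and variance $a/12$. Therefore $\Sigma^{-1/2}Z_n\to_dN(0,1/4)$, and Theorem 3.1 gives (a).

**(b)** Take $p_j=2$ for all $j$, so that Assumption U holds. Let $H(z)$ indicate that $X_v^c$ has no point in the domino identified by $z$, and set

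$$\hat\eta_\theta(z)=\eta^*_\theta(z)+a^{-1/3}\theta H(z).$$

Assumptions 3 and 4 hold, $\hat\lambda=1$, and $U=\int y\,dM+a^{-1/3}\int H(z(u))\,dM$.

A cell contains no point of $X_v^c$ with probability $5/8$, and given this event its $M$-measure has mean $-1/5$. So the $a/2$ dominoes make independent bounded contributions to $\int H\,dM$, each with mean $(5/8)^2(-2/5)=-5/32$. Thus $a^{-2/3}U\to_p-5/64$. Lemma 1 gives $a^{1/3}\hat\theta^{(v)}\to_p-15/64$ for both folds, which proves (b). ∎

## References

A. J. Baddeley and B. W. Silverman. A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics*, 40:1089–1093, 1984.

C. A. N. Biscio and R. Waagepetersen. A general central limit theorem and a subsampling variance estimator for α-mixing point processes. *Scandinavian Journal of Statistics*, 46:1168–1190, 2019.

E. Bolthausen. On the central limit theorem for stationary mixing random fields. *The Annals of Probability*, 10:1047–1050, 1982.

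V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68, 2018.

N. Herrndorf. Stationary strongly mixing sequences not satisfying the central limit theorem. *The Annals of Probability*, 11:809–813, 1983.

N. Jenish and I. R. Prucha. Central limit theorems and uniform laws of large numbers for arrays of random fields. *Journal of Econometrics*, 150:86–98, 2009.

J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

X. Lin and H. Kang. Efficient, cross-fitting estimation of semiparametric spatial point processes. Preprint, August 2024.

X. Lin, B. Park, C. Zahasky, and H. Kang. Semiparametric spatial point processes. arXiv:2410.04359, version of September 2025.

D. Pollard. New ways to prove central limit theorems. *Econometric Theory*, 1:295–313, 1985.

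S. L. Rathbun and N. Cressie. Asymptotic properties of estimators for the parameters of spatial inhomogeneous Poisson point processes. *Advances in Applied Probability*, 26:122–154, 1994.

E. Rio. Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 29:587–597, 1993.

A. Schick. On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, 14:1139–1151, 1986.

F. P. Schoenberg. Consistent parametric estimation of the intensity of a spatial–temporal point process. *Journal of Statistical Planning and Inference*, 128:79–93, 2005.

T. A. Severini and W. H. Wong. Profile likelihood and conditionally parametric models. *The Annals of Statistics*, 20:1768–1802, 1992.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

R. Waagepetersen and Y. Guan. Two-step estimation for inhomogeneous spatial point processes. *Journal of the Royal Statistical Society, Series B*, 71:685–702, 2009.
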